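# The Cost of Removing Spurious Links from the Moral Graph of a Faithful Causal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** One matrix inversion yields the moral graph of a faithful linear Gaussian model. If the model has $m$ arcs, this graph has fewer than $m^2/2$ spurious links. We show that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm that keeps at least half of the true links of every such model can guarantee $o(m^2)$, even from the exact covariance matrix. More generally, for regularly growing $r$ with $1\le r=o(m)$, the worst-case cost of leaving at most $rm$ spurious links is $2^{\Theta(\sqrt{m/r}\,\log 2r)}$, up to a polynomial factor. A new constraint-based algorithm attains this bound. The lower bound is unconditional for the number of independence tests, and holds for running time under the same hypothesis.

## 1 Introduction

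Verma and Pearl [3] and Spirtes et al. [2] established that conditional independence (CI) determines a causal directed acyclic graph (DAG) up to Markov equivalence, given faithfulness and no hidden common causes. The procedures that do this take exponential time in the worst case. When they are stopped early, the links they had no time to refute stay in the graph.

The Total Conditioning (TC) algorithm of Pellet and Elisseeff [1] separates the cheap part of the task from the expensive one. A cubic-time step finds all true links together with some spurious ones, and an exponential search then deletes the latter. We ask how much of this search can be saved, and at what price in structural errors.

For $n$ nodes and $m$ arcs, we show that exact recovery is possible in time $2^{O(\sqrt m)}n^{O(1)}$, and that time $n^{k+O(1)}$ suffices to leave $O(m^2/k^2)$ spurious links. These are the two ends of one trade-off, which we prove optimal up to a constant factor in the exponent. Optimality is unconditional among algorithms based on CI tests. For algorithms that read the covariance matrix, it assumes the randomized Exponential Time Hypothesis and that no bound on $m$ is promised.

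Section 2 states the problem and reviews earlier work. Section 3 gives the algorithm and section 4 the lower bounds. Section 5 concludes, and appendix A contains the formal statements and their proofs.

## 2 Background & Problem Statement

Let $\mathcal G_0$ be a DAG with $m\ge1$ arcs on a set $\mathbf V$ of $n$ observed variables. We assume throughout that the distribution is *faithful* to $\mathcal G_0$: $(X\perp Y\mid\mathbf T)$ holds if and only if $\mathbf T$ d-separates $X$ from $Y$. We work in the large-sample limit, so CI tests make no errors. For Gaussian variables, a test asks whether a partial correlation is zero and costs $O(n^3)$ arithmetic operations.

A link $X-Y$ is *true* if $X$ and $Y$ are adjacent in $\mathcal G_0$, and *spurious* otherwise. TC has three steps:

1. Test each pair given all other variables, by inverting the correlation matrix. This gives the *moral graph*, which consists of the true links and a link between any two nodes with a common child.
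2. Search the triangles of this graph for colliders, and delete the spurious links.
3. Propagate orientations to obtain the completed partially directed acyclic graph (PDAG).

The complexity reported in [1] is $O(n^3+n^22^\alpha)$, where $\alpha+1$ is the largest number of triangles on one link. Each spurious link of Step 1 comes from a pair of arcs, so there are at most $\binom m2$ of them. A single node with $m$ unrelated parents attains this number and has $\alpha=m-2$.

**Definition 1.** A *tolerance* is a function $r(m)\ge1$ such that $r(m)$ and $m/r(m)$ are nondecreasing and $r(m)$ can be compared with rationals in polynomial time. With logarithms to base 2, put
$$\Psi(m)=\sqrt{m/r(m)}\;\log\bigl(2r(m)\bigr).$$

Examples are constant tolerances and $r(m)=m^\gamma$ for rational $0<\gamma<1$. The function $\Psi$ is nondecreasing. Our problem is to return a graph with all true links and at most $r(m)\,m$ spurious ones. Like TC, the algorithm is not told $m$, and its cost is measured in terms of the graph that generated the data.

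*Related Work.* For exact recovery, the PC algorithm [2] is exponential in the maximum degree. MARVEL [5] uses $O(n^2+nd^22^d)$ tests for maximum in-degree $d$, and $\Omega(n^2+nd2^d)$ tests are necessary. Franquesa Monés, Zhang and Uhler [6] give bounds of $n^{O(s)}$ and $2^{\Omega(s)}$ tests, where $s$ is the size of the largest undirected clique of the completed PDAG. In terms of $m$, these results place exact recovery between $2^{\Omega(\sqrt m)}$ and $n^{O(\sqrt m)}$ tests. Their lower bounds do not cover algorithms that may make errors or that read the values of the covariances. We borrow from [5–7] the idea of an adversary who answers "dependent" for as long as possible.

Stopping at small conditioning sets is studied in [8, 9]. Shiragur, Zhang and Uhler [10] learn a coarse version of the graph with polynomially many tests by growing ancestral sets, an idea that our algorithm uses locally. We know of no earlier matching bounds relating cost to the number of spurious links.

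On the computational side, Chickering, Heckerman and Meek [11] prove NP-hardness of large-sample learning, using distributions that need not be faithful to any DAG on the observed variables. With faithfulness and bounded maximum degree, polynomially many tests suffice [2, 12]. Our reduction uses sparsification [13], isolation [14], and the grouping of variables that Pătraşcu and Williams [15] applied to $k$-SUM.

## 3 Pruning the Moral Graph by Degree

A node of small degree may have a huge Markov blanket, and separating it from another node may require a huge conditioning set. Its links can nevertheless be settled at a cost exponential only in its own degree. The method has three steps:

1. Compute the moral graph, as TC does.
2. In round $t=1,2,\dots$, settle the links of all nodes of true degree $t$ by guessing their neighbors.
3. Stop when the unsettled nodes are too few to carry many spurious links.

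A guess is processed by the following procedure. It adds nodes already separated from $X$ to later conditioning sets.

**Definition 2.** Let $X\in\mathbf V$ and $\mathbf Z\subseteq\mathbf V\setminus\{X\}$. The *sweep* of $(X,\mathbf Z)$ visits the subsets $\mathbf P\subseteq\mathbf Z$ in order of increasing size and computes
$$\mathbf T(\mathbf P)=\mathbf P\cup\bigcup_{\mathbf P'\subsetneq\mathbf P}\mathbf K(\mathbf P'),$$
$$\mathbf K(\mathbf P)=\bigl\{Y\notin\{X\}\cup\mathbf Z\cup\mathbf T(\mathbf P):\ (X\perp Y\mid\mathbf T(\mathbf P))\bigr\}.$$

A sweep makes at most $n2^{|\mathbf Z|}$ tests. The bookkeeping is polynomial per subset, since $\mathbf T(\mathbf P)$ can be assembled from the sets $\mathbf T$ and $\mathbf K$ of the subsets with one element fewer. If $\mathbf Z$ is the true neighborhood of $X$, the sweep separates $X$ from every other node outside $\mathbf Z$ (Lemma 1).

**Algorithm 1** Pruning by degree

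```
Input:  CI tests on V; a tolerance r
Output: an undirected graph G containing all true links

1: G ← moral graph
2: for t = 1, 2, ... do
3:    U ← nodes of degree at least t in G;  h ← |U|
4:    if h = 0 or h ≤ t·r(⌈ht/2⌉) then return G
5:    for each X in U and each set Z of t neighbors of X in G
          that includes all neighbors of X outside U do sweep (X, Z)
6:    delete each link whose ends were found independent in this round
7: end for
```

*Complexity Analysis.* Algorithm 1 leaves at most $r(m)m$ spurious links and makes $O(n^32^{5\Psi(m)})$ tests. Run instead for a fixed number $k$ of rounds, it makes $O(n^{k+2})$ tests and leaves at most $2m^2/(k+1)^2$ spurious links. With $r=1$ and one further pass, it yields the completed PDAG after $O(n^32^{5\sqrt m})$ tests. These statements form Theorem 1, which does not need Gaussianity.

## 4 Lower Bounds

Both lower bounds use one family of networks. Each consists of a small dense core and many nodes of low degree, whose neighbors in the core are hard to locate.

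**Definition 3.** Let $1\le t<N$ and $h\ge2$. The nodes are the *core* $A_1,\dots,A_N,B_1,\dots,B_N,C$ and the *satellites* $X_1,\dots,X_h$. For a $t$-subset $I\subset\{1,\dots,N\}$ with complement $\bar I$, write $\mathbf A_I=\{A_j:j\in I\}$, and similarly for $\bar I$ and for $\mathbf B$. The DAG $\mathcal G_I$ is complete on the core, in the order
$$\mathbf A_I,\quad \mathbf B_{\bar I},\quad C,\quad \mathbf A_{\bar I},\quad \mathbf B_I,$$
with each block ordered by index. Each satellite has parents $\mathbf A_I$ and children $\{C\}\cup\mathbf B_I$.

This DAG has $N(2N+1)+h(2t+1)$ arcs. Its moral graph is complete, because the last node is a child of all others.

*Independence Tests.* Every separating set of $\mathcal G_I$ spells out $I$, either on the $A$'s or on the $B$'s. An algorithm therefore needs on the order of $\binom Nt$ tests to see its first independence. For $1\le r\le m/216^2$, we deduce that leaving at most $rm$ spurious links requires
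$$(2r)^{\sqrt{m/r}/864}$$
tests (Theorem 2). This holds even for randomized algorithms that know $m$ and may lose half of the true links.

*Running Time.* An algorithm holding the covariance matrix can do more than test for zeros. To cover it, we construct a matrix that is faithful to $\mathcal G_I$ if $I$ is the unique solution of a zero-sum problem, and to a complete DAG if there is no solution. The construction does not need to know $I$.

We assume the *randomized Exponential Time Hypothesis* (rETH): for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{\varepsilon k})$. Theorem 3 then gives an absolute constant $c>0$ with two consequences for algorithms that keep at least half of the true links on every faithful input:

- For no tolerance $r=o(m)$ can they guarantee at most $r(m)m$ spurious links in time $n^{O(1)}2^{c\Psi(m)}$.
- For no $a\ge1$ can they guarantee at most $cm^2/a^2$ spurious links in time $O(n^a)$.

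*Discussion.* Under rETH, the best guarantee available in time $n^a$ is thus $\Theta(m^2/a^2)$ spurious links, for large constant $a$. A polynomial-time procedure can improve the worst-case guarantee of TC's Step 1 only by a constant factor, which depends on the degree of the polynomial.

Limiting the size of the conditioning sets does not attain this optimum. Take nodes $U_1,\dots,U_{(k+1)b}$, $Z$, $Z_1,\dots,Z_k$ and $Y_1,\dots,Y_b$, with all arcs $U_i\to Z$, $Z_l\to Z$, $Z\to Y_j$ and $Z_l\to Y_j$. Add a common child of all these nodes. Then $m\le6(k+1)b$, and separating $U_i$ from $Y_j$ requires $Z$ and every $Z_l$. Step 1 followed by all tests of order at most $k$ therefore leaves at least $m^2/(36(k+1))$ spurious links. At the same cost $n^{k+O(1)}$, sweeps leave at most $2m^2/(k+1)^2$.

## 5 Conclusion

For faithful models, the worst-case cost of pruning the moral graph to tolerance $r=o(m)$ is $2^{\Theta(\Psi(m))}$, up to a polynomial factor. This holds unconditionally for CI tests and under rETH for running time. In particular, the exponent of TC's search, which can be linear in $m$, can be brought down to order $\sqrt m$, and under rETH no further.

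The constants in our exponents are far apart. The hard covariance matrices are specially constructed, so they say nothing about randomly drawn coefficients. We also leave open whether the full time lower bound survives when $m$ is given in advance, as the bound on tests does.

## A Appendix: Proofs

We use three standard facts [2, 16]. A set is *ancestral* if it contains the parents of each of its nodes.

- **(F1)** Let an ancestral set contain $X$, $Y$ and $\mathbf T$. If $\mathbf T$ separates $X$ from $Y$ in the moral graph of the DAG induced on that set, then $\mathbf T$ d-separates them.
- **(F2)** Adjacent nodes are never d-separated. Nonadjacent nodes are d-separated by the parents of the one that comes later in a topological order.
- **(F3)** If $\mathbf T$ d-separates $X$ from $Y$ and $Z$ is adjacent to both, then $X\to Z\leftarrow Y$ if and only if $Z\notin\mathbf T$.

### A.1 The algorithm

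**Lemma 1.** *If $\mathbf Z$ is the set of neighbors of $X$ in $\mathcal G_0$, then every node outside $\{X\}\cup\mathbf Z$ lies in some set $\mathbf K(\mathbf P)$ of the sweep of $(X,\mathbf Z)$.*

*Proof.* Let $Z_1,\dots,Z_k$ be the children of $X$ in topological order. For $0\le i\le k$, let $\mathbf P_i$ consist of the parents of $X$ and $Z_1,\dots,Z_i$. Let $\mathbf V_i$ be what remains of $\mathbf V$ after deleting $Z_{i+1},\dots,Z_k$ and their descendants. Then $\mathbf V_i$ is ancestral, $X\in\mathbf V_i$, $\mathbf V_i\cap\mathbf Z=\mathbf P_i$, and $\mathbf V_k=\mathbf V$. It suffices to prove
$$\mathbf T(\mathbf P_i)\cup\mathbf K(\mathbf P_i)=\mathbf V_i\setminus\{X\}\qquad(0\le i\le k).$$

($\subseteq$) Fix $i$. We show by induction on $|\mathbf P|$ that $\mathbf T(\mathbf P)\cup\mathbf K(\mathbf P)\subseteq\mathbf V_i$ for every $\mathbf P\subseteq\mathbf P_i$. The induction hypothesis gives $\mathbf T(\mathbf P)\subseteq\mathbf V_i$. Any $Y\notin\mathbf V_i$ is reached from $X$ by a directed path whose other nodes all lie outside $\mathbf V_i$. The set $\mathbf T(\mathbf P)$ does not block this path, so $Y\notin\mathbf K(\mathbf P)$.

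($\supseteq$) We use induction on $i$. The set $\mathbf T(\mathbf P_i)$ contains $\mathbf P_i$. For $i\ge1$ it also contains $\mathbf V_{i-1}\setminus\{X\}$, and hence all parents of $Z_1,\dots,Z_i$ other than $X$. It thus contains every neighbor of $X$ in the moral graph on $\mathbf V_i$. By (F1), it d-separates $X$ from each remaining node of $\mathbf V_i$, and these nodes enter $\mathbf K(\mathbf P_i)$. ∎

**Theorem 1.** *Assume faithfulness and exact CI tests.*

*(a) For every tolerance $r$, Algorithm 1 keeps all true links, leaves at most $r(m)m$ spurious links, and makes $O(n^32^{5\Psi(m)})$ tests.*

*(b) For fixed $k$, running rounds $1,\dots,k$ without line 4 keeps all true links, leaves at most $2m^2/(k+1)^2$ spurious links, and makes $O(n^{k+2})$ tests.*

*(c) The completed PDAG can be found with $O(n^32^{5\sqrt m})$ tests.*

*In each case, the remaining work exceeds the stated number of tests by at most a polynomial factor of fixed degree.*

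*Proof.* By (F2), no true link is ever deleted. We claim that at the start of round $t$, no node of true degree less than $t$ has a spurious link. Consequently, $\mathbf U$ is exactly the set of nodes of true degree at least $t$.

The claim holds for $t=1$, since isolated nodes are isolated in the moral graph. Suppose it holds for $t$, and let $X$ have true degree $t$. All links from $X$ to nodes outside $\mathbf U$ are true, so line 5 tries the true neighborhood of $X$. By Lemma 1, line 6 deletes all spurious links at $X$. This proves the claim.

At the start of round $t$ we therefore have $ht\le2m$, and at most $h^2/2$ links are spurious. Taking $t=k+1$ gives the error bound in (b). Round $t$ makes at most $n^2\binom nt2^t$ tests, which gives the rest of (b).

For (a), put $\mu=\lceil ht/2\rceil\le m$. If the algorithm stops with $h>0$, then
$$h^2/2\le ht\,r(\mu)/2\le\mu\,r(\mu)\le m\,r(m).$$
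If it executes round $t$, then $\sigma=h/t>r(\mu)\ge1$. Each node has at most $\sum_{j\le t}\binom hj\le(e\sigma)^t$ candidate sets, so the round makes at most $n^2(2e\sigma)^t$ tests. We have $t\le\sqrt{2\mu/\sigma}$, and $\log(e^2\sigma)/\sqrt\sigma$ decreases for $\sigma\ge1$. Hence
$$t\log(2e\sigma)\le\sqrt{2\mu/r(\mu)}\,\log\bigl(e^2r(\mu)\bigr)\le5\Psi(\mu)\le5\Psi(m).$$
There are at most $n$ rounds, which proves (a).

For (c), run the algorithm with $r=1$, recording a separating set for every unlinked pair. Suppose it stops at the start of round $t$, so that $|\mathbf U|\le t$. If $t\ge2$, the previous round was executed, which forces $(t-1)^2<2m$. Thus $t\le\sqrt{2m}+1$.

Call the nodes outside $\mathbf U$ *light*. Their true neighborhoods are known and have size less than $t$. The parents of a node $X\in\mathbf U$ fall into three groups:

- Light parents that are nonadjacent to another light parent. The recorded separating sets identify these, by (F3).
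- The other light parents. These are pairwise adjacent, so the group is empty or consists of one light node and some of its neighbors.
- Parents in $\mathbf U$.

We can therefore list at most $(1+n2^{t-1})2^t\le n4^t$ candidates for the parent set of $X$. Test $X$ against every other node of $\mathbf U$, given each candidate that omits that node. By (F2), this refutes all remaining spurious links, using at most $n^34^t=O(n^32^{3\sqrt m})$ tests. Every nonadjacent pair now has a recorded separating set. So (F3) gives the V-structures, and Meek's rules [4] complete the PDAG. ∎

### A.2 The lower bound on tests

Call a set $\mathbf T$ *early* for $I$ if it contains $\mathbf A_I$ and avoids $\{C\}\cup\mathbf A_{\bar I}\cup\mathbf B_I$. Call it *late* for $I$ if it contains $\mathbf A_I\cup\mathbf B_{\bar I}\cup\{C\}$ and avoids $\mathbf B_I$. Either kind of set may contain satellites.

**Lemma 2.** *The d-separations between pairs of nodes of $\mathcal G_I$ are exactly the following:*

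*(i) a satellite from another satellite or from a node of $\mathbf B_{\bar I}$, given an early set;*

*(ii) a satellite from a node of $\mathbf A_{\bar I}$, given a late set.*

*Proof.* All other pairs are adjacent.

A pair in (i) has common parents $\mathbf A_I$ and the common child $C$, whose proper descendants are $\mathbf A_{\bar I}\cup\mathbf B_I$. A separating set must therefore be early. Early sets do separate, by (F1) applied to the ancestral set formed by $\mathbf A_I$, $\mathbf B_{\bar I}$ and the satellites.

Now consider a pair $X_i,A_j$ in (ii). A separating set contains the common parents $\mathbf A_I$ and avoids the common children $\mathbf B_I$. It contains $C$ because of the path $X_i\to C\to A_j$. It then contains every $B\in\mathbf B_{\bar I}$ because of the path $X_i\to C\leftarrow B\to A_j$. So it is late. Conversely, in the moral graph on the ancestral set $\mathbf V\setminus\mathbf B_I$, satellites are linked only to one another and to $\mathbf A_I\cup\mathbf B_{\bar I}\cup\{C\}$. By (F1), late sets separate. ∎

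**Theorem 2.** *Let $1\le r\le m/216^2$. There is an $n\le9\sqrt{rm}$ with the following property. Suppose a randomized algorithm accesses the distribution through at most $q$ CI tests. Suppose that on every faithful model with $n$ nodes and exactly $m$ arcs it returns, with probability at least $2/3$, at least half of the true links and at most $rm$ spurious ones. Then*
$$q\ge(2r)^{\sqrt{m/r}/864}.$$

*Proof.* Set
$$h=\lceil8\sqrt{rm}\rceil,\qquad t=\lfloor\sqrt{m/r}/216\rfloor,\qquad N=\lfloor\sqrt m/5\rfloor,\qquad n=2N+1+h.$$
Then $n\le9\sqrt{rm}$ and $\binom h2\ge28rm$. The DAG $\mathcal G_I$ has $m_0\le3N^2+3ht\le m/4$ arcs.

Choose $I$ uniformly. Independently, join a uniformly chosen set of $m-m_0$ pairs of satellites by arcs directed from lower to higher index. The result is a DAG with $m$ arcs, and like every DAG it has a faithful Gaussian distribution [2]. By averaging, we can fix the coins of the algorithm so that it succeeds with probability at least $2/3$ on this random DAG.

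Consider the run in which all tests are answered "dependent", cut off after $q$ tests. Adding arcs creates no d-separation. Moreover, a conditioning set is early for at most one $I$ and late for at most one $I$. By Lemma 2, the actual run differs from this run with probability at most $2q/\binom Nt$.

The output of this run is a fixed graph. If it has more than $2rm$ links, it is never a valid answer. Otherwise, it contains on average at most $m\cdot2rm/\binom h2\le m/14$ of the added links. A valid answer needs at least $m/2-m_0\ge m/4$ of them, which has probability less than $1/3$ by Markov's inequality.

It follows that $2q/\binom Nt\ge1/3$. Since $N/t\ge21\sqrt r$,
$$q\ge\tfrac16\binom Nt\ge\tfrac16\,(21\sqrt r)^t\ge(2r)^{t/2}.$$
Finally, $t\ge\sqrt{m/r}/432$. ∎

### A.3 The lower bound on time

**Lemma 3.** *Let $t,N,h$ be as in Definition 3 and let $n=2N+1+h$. Let $w_1,\dots,w_N\in\mathbb Z^D$, where $D$ and the absolute values of all entries are at most $n$. Call $I$ a* solution *if $|I|=t$ and $\sum_{j\in I}w_j=0$.*

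*One can compute in time $n^{O(1)}$ a positive definite rational matrix $\Sigma$, with entries of $O(\log n)$ bits, whose vanishing partial correlations are exactly those listed in Lemma 2 for the solutions $I$. All other partial correlations have absolute value at least $n^{-O(1)}$. The implied constants are absolute.*

*Proof.* Let $R=8n^3$. The parameters $L$, $Q$ and $1/\eta$ are powers of $n$ with sufficiently large constant exponents, chosen in this order. We write $O^*(f)$ for a term bounded by $n^cf$, where $c$ depends only on exponents chosen before the parameter appearing in $f$. A number is *visible* if its absolute value is at least $n^{-c}$ for a constant $c$ independent of $\eta$.

*Construction.* Put
$$x=\begin{pmatrix}2\\R\end{pmatrix},\quad y=\begin{pmatrix}1\\2R-2\end{pmatrix},\quad M=\begin{pmatrix}3&2\\2&R\end{pmatrix},\quad M'=M+yy^\top=\begin{pmatrix}4&2R\\2R&R+(2R-2)^2\end{pmatrix}.$$
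With $e_1,e_2$ the standard basis, direct multiplication gives
$$M^{-1}x=e_2,\qquad M'^{-1}x=\tfrac12e_1,\qquad M^{-1}y=(-1,2)^\top.\tag{1}$$
Let $H=(H_1,H_2)$ and $J\in\mathbb R^D$ be independent centered Gaussian vectors. The precision (inverse covariance) of $J$ is $Q\,\mathrm{Id}$, and that of $H$ is
$$\Lambda=LM-\frac t2\begin{pmatrix}1&1\\1&1\end{pmatrix}-(N-t)e_1e_1^\top\ \succeq\ \frac L2\,\mathrm{Id}.$$
Using further independent standard Gaussians $\nu,\nu_j,\nu_j'$, define the core by
$$B_j=H_1+\nu_j,\qquad A_j=B_j+H_2+w_j^\top J+\nu_j',\qquad C=y^\top H+\nu/\sqrt L.$$
Let $W=x^\top H$. For core nodes $Z$ and distinct satellites $X_i,X_k$, complete $\Sigma$ by
$$\Sigma_{X_iX_i}=1,\qquad\Sigma_{X_iZ}=\eta\operatorname{Cov}(W,Z),\qquad\Sigma_{X_iX_k}=\eta^2\bigl(\operatorname{Var}W-R/L\bigr).$$
All entries are rationals of $O(\log n)$ bits. The variables $H,J,W$ serve only to write down $\Sigma$.

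*Conditioning on core nodes.* Let $\mathbf T$ be a subset of the core. Define
$$I_1=\{j:A_j\in\mathbf T,\ B_j\notin\mathbf T\},\qquad I_2=\{j:A_j,B_j\in\mathbf T\}.$$
Let $p=|I_1|$ and $q=|I_2|$, and let $b$ be the number of $B_j$ in $\mathbf T$. Let $M_{\mathbf T}=M'$ if $C\in\mathbf T$, and $M_{\mathbf T}=M$ otherwise.

Observing $A_j$ without $B_j$ measures $H_1+H_2+w_j^\top J$ with noise variance 2. Observing $B_j$ measures $H_1$ with noise variance 1. Observing both also measures $H_2+w_j^\top J$ with independent noise of variance 1. The conditional precision of $(H,J)$ given $\mathbf T$ is therefore
$$\begin{pmatrix}\Omega_0&S^\top\\S&Q\,\mathrm{Id}+F\end{pmatrix},\qquad\Omega_0=LM_{\mathbf T}+E,\qquad E=\frac{p-t}2\begin{pmatrix}1&1\\1&1\end{pmatrix}+\begin{pmatrix}b-(N-t)&0\\0&q\end{pmatrix}.$$
Here $F=\frac12\sum_{I_1}w_jw_j^\top+\sum_{I_2}w_jw_j^\top$, and $S$ has columns
$$s_1=\tfrac12\sum_{j\in I_1}w_j,\qquad s_2=s_1+\sum_{j\in I_2}w_j.$$
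The entries of $E$ lie in $\frac12\mathbb Z$ and have absolute value at most $2N$. Also $\|s_1\|,\|s_2\|\le n^3$.

Put $\Gamma=S^\top(Q\,\mathrm{Id}+F)^{-1}S=O^*(1/Q)$ and $\Omega=\Omega_0-\Gamma$. Block inversion gives
$$\operatorname{Cov}(H\mid\mathbf T)=\Omega^{-1},\qquad\operatorname{Cov}(J,H\mid\mathbf T)=-(Q\,\mathrm{Id}+F)^{-1}S\,\Omega^{-1}.\tag{2}$$
Conditioning does not increase covariance matrices, so $\Omega_0\succeq\Omega\succeq\Lambda$ and $\operatorname{Cov}(J\mid\mathbf T)\preceq\mathrm{Id}/Q$.

Up to a linear function of $\mathbf T$, each core node $Z\notin\mathbf T$ equals $u^\top H+d^\top J$ plus a noise term independent of $(H,J,\mathbf T)$:

| Node | $u^\top$ | $d$ |
|---|---|---|
| $B_j$, with $A_j\notin\mathbf T$ | $(1,0)$ | $0$ |
| $B_j$, with $A_j\in\mathbf T$ (subtract $A_j/2$) | $\frac12(1,-1)$ | $-w_j/2$ |
| $A_j$, with $B_j\notin\mathbf T$ | $(1,1)$ | $w_j$ |
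| $A_j$, with $B_j\in\mathbf T$ (subtract $B_j$) | $(0,1)$ | $w_j$ |
| $C$ | $y^\top$ | $0$ |

For $W$ we have $u=x$, $d=0$ and no noise. The noise terms of distinct nodes are independent, except for a pair $A_j,B_j$ outside $\mathbf T$, whose noises have covariance 1. For every other pair of distinct variables, and for $Z=Z'=W$, (2) gives
$$L\operatorname{Cov}(Z,Z'\mid\mathbf T)=u^\top M_{\mathbf T}^{-1}u'+O^*(1/L).\tag{3}$$
The main term is an integer multiple of $1/(4\det M_{\mathbf T})$. Whenever it is nonzero, the covariance is visible.

*Claim 1: the conditional covariance of two core nodes is always visible.*

For $A_j,B_j$ it is $1+O^*(1/L)$. For $C$ and another node, (1) shows that the main term in (3) is $-u_1+2u_2\ne0$. In the remaining cases, rescale $u,u'$ to lie in $\{(1,0),(1,\pm1),(0,1)\}$, and write $M_{\mathbf T}=(\mu_{ij})$. Then
$$\det M_{\mathbf T}\cdot u^\top M_{\mathbf T}^{-1}u'=\mu_{22}u_1u_1'-\mu_{12}(u_1u_2'+u_2u_1')+\mu_{11}u_2u_2'.$$
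This is nonzero because both $M$ and $M'$ have positive entries with $\mu_{22}>2\mu_{12}+\mu_{11}$ and $\mu_{12}\ne\mu_{11}$.

*Claim 2: $\operatorname{Cov}(W,Z\mid\mathbf T)$ is zero if, for some solution $I$, either $\mathbf T$ is early and $Z\in\mathbf B_{\bar I}$, or $\mathbf T$ is late and $Z\in\mathbf A_{\bar I}$. Otherwise it is visible.*

By (1), the main term in (3) is $u_2$ if $C\notin\mathbf T$, and $u_1/2$ if $C\in\mathbf T$. It vanishes in only two cases.

In the first case, $C\notin\mathbf T$ and $Z=B_j$ with $A_j\notin\mathbf T$. By (2), exactly,
$$\det\Omega\cdot\operatorname{Cov}(W,B_j\mid\mathbf T)=2\Omega_{22}-R\Omega_{12}=(2E_{22}-RE_{12})-(2\Gamma_{22}-R\Gamma_{12}).$$
The first bracket lies in $\frac12\mathbb Z$. If it is nonzero, the covariance is visible. Since $R>8N$, it is zero exactly when $E_{12}=E_{22}=0$, that is, when $p=t$ and $q=0$. Then $s_1=s_2$, and every entry of $\Gamma$ equals
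$$\gamma=s_1^\top(Q\,\mathrm{Id}+F)^{-1}s_1.\tag{4}$$
The right-hand side above becomes $(R-2)\gamma$. If $s_1=0$ this is zero, and otherwise $\gamma\ge1/(8Q)$. So the covariance vanishes exactly when $I_1$ is a solution and $\mathbf T$ is early for it. The condition $A_j\notin\mathbf T$ then reads $j\notin I_1$.

In the second case, $C\in\mathbf T$ and $Z=A_j$ with $B_j\in\mathbf T$. Put $\theta=\Omega^{-1}x$. By (2),
$$\operatorname{Cov}(W,A_j\mid\mathbf T)=\theta_2-w_j^\top(Q\,\mathrm{Id}+F)^{-1}S\theta,$$
$$\det\Omega\cdot\theta_2=R\Omega_{11}-2\Omega_{12}=(RE_{11}-2E_{12})-(R\Gamma_{11}-2\Gamma_{12}).$$
If the first bracket is nonzero, the covariance is visible, since all other contributions are $O^*(1/Q)$. As before, the bracket is zero exactly when $E_{11}=E_{12}=0$, that is, when $p=t$ and $b=N-t$. This says that $\mathbf T$ is late for $I_1$, and $B_j\in\mathbf T$ then reads $j\notin I_1$. Assume these conditions.

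If $s_1=0$, then $\Gamma_{11}=\Gamma_{12}=0$. Hence $\theta_2=0$ and $S\theta=0$, and the covariance is zero.

If $s_1\ne0$, use $\Omega_0e_1=2Lx$ to get $\theta=e_1/(2L)+O^*(1/Q)$. Then
$$-Q\operatorname{Cov}(W,A_j\mid\mathbf T)=\frac{R\|s_1\|^2-2s_1^\top s_2}{\det\Omega_0}+\frac{w_j^\top s_1}{2L}+O^*(1/Q).$$
The first numerator is at least $\|s_1\|(R/2-2n^3)\ge1$. The first fraction therefore lies between $1/\det\Omega_0$ and $O^*(1/L^2)$. The second fraction is either zero or at least $1/(4L)$ in absolute value. The two cannot cancel, and the covariance is visible. This proves Claim 2.

*Claim 3: $\operatorname{Var}(W\mid\mathbf T)-R/L$ is zero if $\mathbf T$ is early for a solution, and visible otherwise.*

If $C\in\mathbf T$, then (1) and (3) give $L\operatorname{Var}(W\mid\mathbf T)=1+O^*(1/L)$, so the difference is visible.

If $C\notin\mathbf T$, put $f=(E-\Gamma)e_2$. Then $Lx=\Omega e_2-f$ and $\Omega_{22}=LR+f_2$, so
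$$L^2\bigl(\operatorname{Var}(W\mid\mathbf T)-R/L\bigr)=-f_2+f^\top\Omega^{-1}f.$$
If $E_{22}\ne0$, then $|f_2|\ge1/4$ while the last term is $O^*(1/L)$, so the sum is visible. If $E_{22}=0$, then $-f_2=\Gamma_{22}\ge0$, and the sum is at least $\|f\|^2/\|\Omega\|$. This is visible when $E_{12}\ne0$. Finally, if $E_{12}=E_{22}=0$, then $\mathbf T$ is early for $I_1$ and $f=-\gamma(1,1)^\top$, with $\gamma$ as in (4). The sum is then zero if $s_1=0$ and visible otherwise. This proves Claim 3.

*Conditioning on satellites.* Given a core set $\mathbf T$, all satellites have the same variance $v=1+O^*(\eta^2)$. Their covariances with one another and with a core node $Z$ are
$$\kappa=\eta^2\bigl(\operatorname{Var}(W\mid\mathbf T)-R/L\bigr),\qquad\beta_Z=\eta\operatorname{Cov}(W,Z\mid\mathbf T).$$
When $\mathbf T$ is the whole core, this Schur complement is diagonally dominant for small $\eta$. Hence $\Sigma$ is positive definite.

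Conditioning further on $k$ satellites multiplies $\kappa$ and $\beta_Z$ by
$$\frac{v-\kappa}{v+(k-1)\kappa}\in[\tfrac12,2].$$
It changes the covariance of core nodes $Z,Z'$ by $k\beta_Z\beta_{Z'}/(v+(k-1)\kappa)=O^*(\eta^2)$, which is too small to cancel a visible number.

The zeros are thus exactly those of Claims 2 and 3, with arbitrary satellites added to the conditioning set. This is the list of Lemma 2. All other conditional covariances have absolute value at least $n^{-O(1)}$. Since all variances are at most $n^{O(1)}$, so do the corresponding partial correlations. ∎

**Definition 4.** A *0/1 system of size $\ell$* consists of at most $\ell$ linear equations in $z\in\{0,1\}^\ell$, with coefficients and right-hand sides in $\{-2,\dots,2\}$. It is promised to have at most one solution.

**Lemma 4.** *(a) Under rETH, there is a $\delta>0$ such that no bounded-error algorithm decides the solvability of 0/1 systems in time $O(2^{\delta\ell})$.*

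*(b) Given a 0/1 system and positive integers $t,g$ with $tg\ge\ell$, one can compute in time $(t4^g)^{O(1)}$ a matrix as in Lemma 3 with $n\le3t4^g$. If the system is solvable, the matrix is faithful to a DAG with between $t^24^g$ and $6t^24^g$ arcs. Otherwise it is faithful to a complete DAG, which has at least $t^216^g/2$ arcs.*

*Proof.* (a) We use two published results.

- For each $\varepsilon>0$, a 3-CNF on $k$ variables can be rewritten in time $2^{\varepsilon k}k^{O(1)}$ as a disjunction of at most $2^{\varepsilon k}$ 3-CNFs on the same variables, each with $O_\varepsilon(k)$ clauses [13].
- If satisfiability of 3-CNFs with at most one satisfying assignment is decidable in randomized time $O(2^{\varepsilon k})$ for every $\varepsilon>0$, then rETH fails [14].

Apply the first result to a formula with at most one satisfying assignment. Each disjunct also has at most one. Replace every clause by the equation "sum of its literals $=1+z'+2z''$", with two new unknowns. This preserves the number of solutions and gives a 0/1 system of size $O_\varepsilon(k)$. If (a) failed, we could solve all these systems, with majority voting, in total time $2^{2\varepsilon k}k^{O(1)}$. By the second result, this contradicts rETH.

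(b) Pad the system with unknowns forced to zero, so that it has $tg$ unknowns. Split them into $t$ groups of $g$, and write the system as $\sum_i\Phi_iz^{(i)}=\beta$. For each group $i$ and each $z\in\{0,1\}^g$, form the vector
$$w_{i,z}=t\,(e_i,\ \Phi_iz)-(\mathbf 1,\ \beta),$$
where $e_i,\mathbf 1\in\mathbb Z^t$ are a unit vector and the all-ones vector. A set of $t$ of these $N=t2^g$ vectors sums to zero exactly when it picks one assignment per group and these assignments solve the system.

Apply Lemma 3 with $h=t4^g$. Its size conditions hold, since $D\le t+tg\le n$ and the entries are at most $2tg+2\le n$ in absolute value. For Gaussian independence and for d-separation alike, a statement about two sets holds exactly when it holds for all pairs drawn from them. So a solvable system yields a matrix faithful to $\mathcal G_I$, which has $4N^2+N+h\le6N^2$ arcs. An unsolvable system yields a matrix with no vanishing partial correlation. This is faithful to a complete DAG, which has $\binom n2\ge h^2/2$ arcs. ∎

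**Theorem 3.** *Assume rETH. There is an absolute constant $c>0$ for which no randomized algorithm of either kind below exists. The algorithm reads the exact covariance matrix of a faithful Gaussian model. On every such input, with probability at least $2/3$, it keeps at least half of the true links and*

*(a) leaves at most $r(m)m$ spurious links, in time $n^{O(1)}2^{c\Psi(m)}$, where $r$ is any fixed tolerance with $r(m)=o(m)$; or*

*(b) leaves at most $cm^2/a^2$ spurious links whenever $m$ is large enough, in time $O(n^a)$, where $a\ge1$ is any constant.*

*This remains true for inputs whose entries have $O(\log n)$ bits and whose nonzero partial correlations are at least $n^{-O(1)}$ in absolute value.*

*Proof.* We show that either algorithm would contradict Lemma 4(a).

(a) For a power $\mu$ of 4, let $g$ be the least integer with $4^g\ge200\,r(\mu)$, and let $t=\lfloor\sqrt{\mu/(6\cdot4^g)}\rfloor$. We have $4^g<800\,r(\mu)$. Since $\mu/r(\mu)\to\infty$, all large $\mu$ satisfy $t\ge1$ and
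$$\mu/24\le t^24^g\le\mu/6,\qquad tg\ge\Psi(\mu)/300.$$

Given a system of large size $\ell$, take the least such $\mu$ with $tg\ge\ell$. Minimality gives $\Psi(\mu/4)<300\ell$. Definition 1 gives $r(\mu/4)\le r(\mu)\le4r(\mu/4)$, so
$$\Psi(\mu)\le6\Psi(\mu/4)<1800\,\ell.$$
Moreover, $\log\mu=\log r(\mu)+\log(\mu/r(\mu))=o(\Psi(\mu))$. The matrix of Lemma 4(b) therefore has $n\le\mu=2^{o(\ell)}$.

Run the algorithm on this matrix for the time it is allowed when $m=\mu$. Declare the system solvable if it halts with at most $2r(\mu)\mu$ links.

If the system is solvable, then $m\le\mu$. A successful run halts in time and returns at most $m+r(m)m\le2r(\mu)\mu$ links. If the system is unsolvable, a successful run is either cut off or returns at least
$$t^216^g/4\ge200\,r(\mu)\mu/96>2r(\mu)\mu$$
links. The decision is thus correct with probability at least $2/3$, and it takes time $2^{1800c\ell+o(\ell)}$. This is impossible for $c<\delta/1800$.

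(b) Let $c_0$ be the absolute exponent in the time bound of Lemma 4(b), and fix $K\ge1$ with $K>2(1+c_0)/\delta$. Set $t=\lceil Ka\rceil\le2Ka$ and $g=\lceil\ell/t\rceil$. Building the matrix and running the algorithm takes time $O(4^{(a+c_0)\ell/t})=O(2^{\delta\ell})$.

Let $\ell$ be large. On a solvable system, a successful run returns at most
$$m+cm^2/a^2\le6t^24^g+144\,cK^2t^216^g$$
links. On an unsolvable system, it returns at least $t^216^g/4$. For $c<1/(576K^2)$, the first number is eventually smaller than the second. Counting the links then decides solvability, which is again impossible. ∎

## References

1. J.-P. Pellet, A. Elisseeff. A partial correlation-based algorithm for causal structure discovery with continuous variables. IDA, 2007.
2. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.
3. T. Verma, J. Pearl. Equivalence and synthesis of causal models. UAI, 1990.
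4. C. Meek. Causal inference and causal explanation with background knowledge. UAI, 1995.
5. E. Mokhtarian, S. Akbari, A. Ghassami, N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.
6. M. Franquesa Monés, J. Zhang, C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
7. J. Zhang, K. Shiragur, C. Uhler. Membership testing in Markov equivalence classes via independence queries. AISTATS, 2024.
8. P. Spirtes. An anytime algorithm for causal inference. AISTATS, 2001.
9. M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. NeurIPS, 2023.
10. K. Shiragur, J. Zhang, C. Uhler. Causal discovery with fewer conditional independence tests. ICML, 2024.
11. D. M. Chickering, D. Heckerman, C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5, 2004.
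12. T. Claassen, J. Mooij, T. Heskes. Learning sparse causal models is not NP-hard. UAI, 2013.
13. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.
14. C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *JCSS* 74, 2008.
15. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA, 2010.
16. S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
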